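# Matchmaking on Any Graph, with Perfect Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

We must pair $N$ players of unknown strengths into balanced games, using only the edges of a known, fixed graph. Outcomes are noisy and satisfy strong stochastic transitivity. The goal is a matching whose cost is within $\eta N$ of the optimum, with a tolerance $\gamma$ on the balance threshold. We show that the number of rounds needed does not depend on the degrees of the graph. Up to logarithmic factors, it is at most $1/(\eta\gamma^2)$ if players may sit out, and at most $1/(\eta^2\gamma^2)$ if every round must be a perfect matching of the graph. Both rates are optimal in the worst case, for $1/N\le\eta\le1/96$ and thresholds in $[2\gamma,1/4]$. The first algorithm runs in polynomial time. The second requires a preprocessing of the graph, which we do not make efficient.

## 1. Introduction

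**Background and motivation:** The paper *Active Ranking and Matchmaking, with Perfect Matchings* (henceforth ARM) shows how to learn balanced pairings while keeping every player busy. For fixed skill gaps, polylogarithmically many rounds suffice. Its algorithm sorts the players and then pairs neighbours in the ranking. Both steps require that anyone can play anyone.

In practice many pairs are excluded, for instance by latency, language or role. Sorting networks then cannot be run, and the ranking may not even be identifiable. Measuring every permitted pair takes at least as many rounds as a player has possible opponents. We show that near-optimal matchmaking nevertheless takes polylogarithmically many rounds on every graph.

**Model and notations:** The number $N$ of players is even, and $H=([N],E)$ is the known graph of permitted games. Player $i$ beats $j$ with probability $1/2+\varepsilon(i,j)$, independently across games. Here $\varepsilon(j,i)=-\varepsilon(i,j)$ and $\varepsilon(i,i)=0$.

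**Assumption 1.1. Strong Stochastic Transitivity (SST).** There is an unknown ranking $r$ such that $r(i)<r(j)$ implies $\varepsilon(i,j)\ge0$, and $r(i)<r(j)<r(k)$ implies $\varepsilon(i,k)\ge\max\{\varepsilon(i,j),\varepsilon(j,k)\}$.

ARM also assumes the stochastic triangle inequality (STI): $\varepsilon(i,k)\le\varepsilon(i,j)+\varepsilon(j,k)$ on such triples. Our upper bounds do not use it, and our lower bounds hold with it.

**Matching Cost:** Fix a threshold $\varepsilon^*\ge0$ and a tolerance $\gamma\in(0,1)$. An edge $ij$ is *balanced* if $|\varepsilon(i,j)|\le\varepsilon^*$, and *tolerable* if $|\varepsilon(i,j)|\le\varepsilon^*+\gamma$. For a matching $M$ of $H$, let
$$C_\gamma(M)=N/2-\#\{ij\in M:\ |\varepsilon(i,j)|\le\varepsilon^*+\gamma\}.$$
Thus two idle players cost as much as one lopsided game. On perfect matchings, $C_0$ is the cost used in ARM. If no gap lies in $(\varepsilon^*,\varepsilon^*+\gamma]$, then $C_\gamma=C_0$.

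**Problem statement and objectives:** In each round, the algorithm chooses a feasible matching and observes one game on each of its edges. We consider two protocols.

- In the *bye protocol*, every matching of $H$ is feasible.
- In the *perfect protocol*, only perfect matchings of $H$ are feasible, and one is assumed to exist.

Let $C^*$ be the minimum of $C_0$ over feasible matchings. A feasible matching is *$(\eta,\gamma)$-optimal* if $C_\gamma(M)\le C^*+\eta N$. We want to output one with probability at least $1-\delta$, for given $\eta,\delta\in(0,1)$. The regret after $T$ rounds is $R_T=\sum_{t\le T}C_\gamma(M_t)-TC^*$.

Throughout, $\ell=\lceil c_0\ln(2N/\delta)\rceil$ for a large absolute constant $c_0$, and $\tilde{\mathcal O}$ hides powers of $\ell$.

**Main Results:** We prove three results under SST.

1. In the bye protocol, $\tilde{\mathcal O}(1/(\eta\gamma^2))$ rounds and polynomial time suffice on every graph. The algorithm classifies, up to the tolerance, every edge that avoids some set of $\eta N$ players (Theorem 2.5). This yields a near-optimal matching, an approximate ranking, and regret $\tilde{\mathcal O}(N\sqrt T/\gamma)$.

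2. In the perfect protocol, $\tilde{\mathcal O}(1/(\eta^2\gamma^2))$ rounds suffice on every graph with a perfect matching (Theorem 3.2). This rests on a decomposition of the graph (Lemma 3.1), computed by exhaustive search before any game is played.

3. Both round bounds and the regret bound are minimax optimal up to logarithms, in the parameter ranges of Theorem 3.4. Forbidding byes therefore costs a factor of order $1/\eta$ in the worst case.

### 1.1. Related works

**Active ranking and matchmaking.** ARM treats the complete graph, where the two protocols are equivalent. Under SST and STI it finds an exactly optimal matching, with gap-dependent bounds and fewer logarithms than ours. On general graphs, exact optimality in the perfect protocol can require $\Omega(N^2)$ rounds (Theorem 3.4), so some slack $\eta$ is necessary. Under SST alone, PAC ranking of all the players needs $\Omega(N^2)$ games even on the complete graph (Falahatgar et al., 2017).

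**Combinatorial bandits and stochastic matching.** General semi-bandit bounds are of order $\sqrt{|E|NT}$ up to logarithms (Kveton et al., 2015). They are informative only once $T$ exceeds the average degree. Stochastic matching achieves few queries per vertex on any graph, but assumes that the good edges are drawn independently (Behnezhad et al., 2020).

**Generalized sorting.** The closest techniques come from noiseless sorting with forbidden comparisons (Huang et al., 2011; Kuszmaul & Narayanan, 2021). Khanna, Putterman and Song, and then Mumey, obtained $\mathcal O(N\log^4N)$ comparisons. Daliri & Mackey (2026), who describe those works, reached $\mathcal O(N\log N)$.

That line of work predicts all the edges and confines the mistakes to a smaller set with a short description. Section 2 follows the same plan. Our landmark sets are a form of the neighbourhood compression of Mumey and of Daliri and Mackey, in the spirit of Kleitman & Winston (1982).

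Those results bound the total number of comparisons. In the procedure of Daliri and Mackey, a landmark is compared with every row that it is the first to cover, which can take a number of rounds proportional to its degree. The new element in Section 2 is to trap the mistakes with few games for *every* player, and under noise.

**Matching theory.** Lemma 3.1 uses integral duals (Cunningham & Marsh, 1978) and the uncrossing of odd cuts, as in Lovász (1987). It also uses the charge-the-smaller-side argument familiar from expander decompositions.

### 1.2. Organization of the paper

Section 2 treats the bye protocol. Section 3 treats the perfect protocol, regret and lower bounds. The three longer proofs are in Appendix A.

## 2. Learning the balanced pairs

### 2.1. Accurate prediction is not enough

A model fitted to a few random games per player predicts most edges correctly. But in a $d$-regular graph, a perfect matching contains only a $1/d$ fraction of the edges. The optimal matching may therefore consist entirely of mispredicted pairs. We need the mispredicted edges to have a small *cover*, that is, a small set of vertices meeting all of them.

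### 2.2. A sign problem

Let $D\subseteq A\times B$ be a bipartite graph with at most $N$ *rows* $A$ and at most $N$ *columns* $B$. An unknown function $f:A\times B\to\mathbb R$ is nondecreasing in each argument, for unknown total orders on $A$ and $B$. Querying $e\in D$ returns a fixed value $g(e)$ with $|g(e)-f(e)|\le1$.

Queries are made in batches. The *load* of a procedure is the sum of the maximum degrees of its batches. A label $\sigma(e)\in\{\pm1\}$ is *wrong* if $\sigma(e)f(e)<-4$.

**Proposition 2.1.** *A randomized polynomial-time algorithm has the following guarantee with probability at least $1-\delta/2$. It labels all of $D$ with load $\mathcal O(\ell^{13}/\eta)$, and the wrongly labelled edges have a cover of size at most $\eta N$.*

Below, "with high probability" excludes events of conditional probability at most $e^{-\ell}$ each. The whole algorithm involves $\mathcal O(N\ell^4)$ such events, so their total probability is at most $\delta/2$.

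### 2.3. Trapping the errors

Write $\Gamma_D(v)$ for the neighbourhood of $v$ in $D$, and fix an integer $k\ge1$. A sequence of columns $\mathbf j=(j_1,j_2,\dots)$, called *landmarks*, defines sets of rows
$$R_0=A,\qquad R_t=R_{t-1}\setminus\Gamma_D(j_t).$$
A column $j$ *closes* at the first time $t\ge0$, if any, at which $|\Gamma_D(j)\cap R_t|\le|A|/k$. At that time, its edges to $R_t$ are put in a set $Z(\mathbf j)$. Hence $|Z(\mathbf j)|\le|A||B|/k$.

We will handle a set $F$ of serious errors inside a set $W$ of weak errors. Call $F\subseteq W\subseteq D$ an *ordered pair of sets* if some total order on the columns satisfies
$$(i,j)\in F,\quad (i,j')\in D,\quad j'\succeq j\quad\Longrightarrow\quad(i,j')\in W.\tag{1}$$

**Lemma 2.2.** *Assume (1), and let $S\subseteq F$. Suppose that for every column $j$ met by $S$, at most $w$ edges $(i',j')\in S$ satisfy $(i',j)\in W$. From $D$, $S$ and $k$ alone, one can compute in polynomial time at most $k$ landmarks with $|S\setminus Z(\mathbf j)|\le kw$.*

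*Proof.* Call an edge of $S$ *pending* at time $t$ if its row is in $R_t$ and its column has not closed. Stop when no edge is pending. Otherwise, choose $j_{t+1}$ among the columns of pending edges so as to minimize the number of pending edges whose row is adjacent to it.

By (1), this number is at most $w$ for the $\succeq$-largest candidate. So it is at most $w$ for $j_{t+1}$. Each step removes more than $|A|/k$ rows, so there are at most $k$ steps. An edge of $S$ ends up in $Z(\mathbf j)$ unless its row is removed while it is pending. □

Algorithm 1 enforces the hypothesis of Lemma 2.2 using only queries between endpoints of sampled errors. It then chooses the landmarks without further queries.

**Algorithm 1** TRAP$(D,k,\lambda,q)$

Query each edge independently with probability $q$, and let $S$ be the set of sampled edges of $F$. Set $Z=\emptyset$. While $S\ne\emptyset$, let $n=|S|$ and run the following phase.

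1. Call a column $j$ *crowded* if more than $\lambda n/k$ edges of $S$ have their row in $\Gamma_D(j)$. Define crowded rows symmetrically. Let $S'$ be the set of edges of $S$ with no crowded endpoint.
2. Let $\theta=\min\{1,24k\ell/n\}$. For each column $j$ met by $S'$ and each $(i',j')\in S'$ with $(i',j)\in D$, query $(i',j)$ independently with probability $\theta$. Call $j$ *suspect* if more than $\theta n/(4k)$ of its trials find an edge of $W$.
3. Let $S''$ be the set of edges of $S'$ whose column is not suspect. Compute landmarks $\mathbf j$ for $S''$ as in Lemma 2.2. Add $Z(\mathbf j)$ to $Z$, and replace $S$ by $S''\setminus Z(\mathbf j)$.

Return $Z$.

**Lemma 2.3.** *Let $D$ have maximum degree at most $d$, let $1\le\lambda\le d$, and put $q=\lambda/d$. Let $F\subseteq W\subseteq D$ be fixed sets satisfying (1), whose membership is revealed by a query. Suppose that every row has at most $32\ell/q$ edges in $W$. With high probability, TRAP has load $\mathcal O(\ell^3\lambda)$, its output satisfies $|Z|\le\ell|A||B|/k$, and $F\setminus Z$ has a cover of size $\mathcal O(k\ell^3/q)$.*

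The proof is in Appendix A.1.

### 2.4. From degree $d$ to degree $d/2$

Fitting a prediction and trapping its errors gives the next lemma, proved in Appendix A.2.

**Lemma 2.4.** *In the sign problem, let $D\subseteq A\times B$ have maximum degree at most $d\le N$, and let $1\le\lambda\le d$. With high probability, a polynomial-time procedure of load $\mathcal O(\ell^4\lambda)$ labels all but at most $d\min\{|A|,|B|\}/4$ edges. Its wrongly labelled edges have a cover of size $\mathcal O(\ell^5N/\lambda)$.*

*Proof of Proposition 2.1.* For $d=N,N/2,\dots$, as long as $d>\lambda$, we reduce the maximum degree of the unlabelled graph from at most $d$ to at most $d/2$.

Let $Y$ be the set of rows of degree above $d/2$. Apply Lemma 2.4 to the unlabelled edges in $Y\times B$. At most $d|Y|/4$ of them remain, so $|Y|$ at least halves. Repeat until $Y$ is empty, and then do the same for the columns.

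Once $d\le\lambda$, query all remaining edges and label them by the sign of $g$. These labels are not wrong.

There are at most $2\ell^2$ calls to Lemma 2.4. The total load is $\mathcal O(\ell^6\lambda)$, and the union of the covers has size $\mathcal O(\ell^7N/\lambda)$. Take $\lambda$ to be a large constant times $\ell^7/\eta$. □

**Theorem 2.5.** *Assume SST and the bye protocol. On every graph $H$, a polynomial-time algorithm plays $\mathcal O(\ell^{14}/(\eta\gamma^2))$ rounds and returns a set $\hat E\subseteq E$ of accepted edges. With probability at least $1-\delta$, there is a set $X$ of at most $\eta N$ players such that, among the edges avoiding $X$, every balanced edge is accepted and every accepted edge is tolerable.*

The algorithm does not identify $X$.

*Proof.* Let $A$ and $B$ be copies of $[N]$, let $D=\{(i,j):ij\in E\}$, and put
$$f(i,j)=\frac{10}{\gamma}\Big(\varepsilon(i,j)-\varepsilon^*-\frac\gamma2\Big).$$
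By SST and antisymmetry, $f$ is nonincreasing in $r(i)$ and nondecreasing in $r(j)$.

Define $g$ by the same formula, using the empirical gap over the first $b=\lceil50\gamma^{-2}\ln(2N^2/\delta)\rceil$ games of the pair. We may regard these outcomes as drawn in advance, independently of the algorithm's coins. By Hoeffding's inequality, $|g-f|\le1$ on all of $D$ with probability at least $1-\delta/2$.

A batch of maximum degree $\Lambda$ gives a subgraph of $H$ of maximum degree at most $2\Lambda$. Split it greedily into at most $4\Lambda$ matchings, and play each $b$ times. Run Proposition 2.1 in this way, aborting if it exceeds its budget.

Accept $ij$ when $\sigma(i,j)=\sigma(j,i)=-1$. Let $X$ be the set of players with a copy in the cover. On edges avoiding $X$,
$$\varepsilon(i,j)\le\varepsilon^*\ \Rightarrow\ \sigma(i,j)=-1,\qquad\varepsilon(i,j)>\varepsilon^*+\gamma\ \Rightarrow\ \sigma(i,j)=+1,\tag{2}$$
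because $|f|\ge5$ in both cases. □

**Corollary 2.6.** *Under SST and in the bye protocol, $\tilde{\mathcal O}(1/(\eta\gamma^2))$ rounds and polynomial time suffice to find either of the following with probability at least $1-\delta$:*

*(i) an $(\eta,\gamma)$-optimal matching;*

*(ii) a ranking that correctly orders every edge of gap greater than $\gamma$, apart from the edges meeting some set of at most $\eta N$ players.*

*Proof.* (i) Run Theorem 2.5 with $\eta/2$, and output a maximum matching of $\hat E$. At most $|X|$ balanced edges of an optimal matching are rejected. At most $|X|$ edges of the output are not tolerable.

(ii) Run Theorem 2.5 with $\varepsilon^*=0$, and draw an arc $i\to j$ when $\sigma(i,j)=+1$. By (2), deleting $X$ makes this digraph acyclic. A minimum directed feedback vertex set can be approximated within a factor $\mathcal O(\log^2N)$ in polynomial time (Even et al., 1998). Compute such a set $X'$, sort the other players topologically, and append $X'$. By (2), every edge of gap above $\gamma$ avoiding $X\cup X'$ is correctly ordered. Now rescale $\eta$. □

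The argument for (i) applies to all subgraphs of $H$ at once. If only a set $V$ of players is available later, they can be matched without further learning, at an excess cost of at most $2|X\cap V|$.

## 3. Perfect matchings and Regret

A matching requested by the algorithm above need not extend to a perfect matching of $H$. It may even be that no two of its edges lie in a common perfect matching. The next lemma removes this obstruction. For $Q\subseteq E$, let
$$\omega(Q)=\max\{|M\cap Q|:\ M\text{ a perfect matching of }H\}.$$

**Lemma 3.1.** *Let $H$ have a perfect matching, let $\eta\in(0,1)$, and put $K=24\log_2^2(2N)/\eta$. There is a partition $E=G\cup J\cup E_0$ such that:*

*(a) every matching $Q\subseteq G$ satisfies $\omega(Q)\ge|Q|/K$;*

*(b) $|J|\le KN$;*

*(c) $\omega(E_0)\le\eta N$.*

Thus $G$ can be explored almost freely, $J$ is small, and $E_0$ can be ignored. The proof is in Appendix A.3.

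**Theorem 3.2.** *Assume SST and the perfect protocol. On every graph with a perfect matching, $\mathcal O(\ell^{17}/(\eta^2\gamma^2))$ rounds suffice to find an $(\eta,\gamma)$-optimal perfect matching with probability at least $1-\delta$. The algorithm runs in polynomial time once the partition of Lemma 3.1 is given.*

*Proof.* Apply Lemma 3.1 with $\eta'=\eta/4$. By (a), any matching of $G$ can be covered greedily by $\lceil K\ln N\rceil$ perfect matchings of $H$. We can therefore run Theorem 2.5 on $G$, with parameter $\eta'$, within the stated number of rounds.

Next, while some perfect matching contains more than $\eta'N$ unmeasured edges of $J$, play it $b$ times. By (b), this happens at most $K/\eta'$ times. Accept a measured edge of $J$ if its empirical gap is at most $\varepsilon^*+\gamma/2$ in absolute value. The Hoeffding bound in Theorem 2.5 covers these edges too.

Output a perfect matching of $H$ with as many accepted edges as possible. A rejected balanced edge of an optimal perfect matching lies in $E_0$, is an unmeasured edge of $J$, or meets $X$. There are at most $3\eta'N$ such edges. At most $\eta'N$ accepted edges of the output are not tolerable. □

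**Corollary 3.3.** *Under SST and in the bye protocol, for every graph and every known horizon $T\ge2$, a polynomial-time algorithm achieves*
$$\mathbb E R_T=\mathcal O\big(N\sqrt T\,\gamma^{-1}\log^{14}(NT)\big).$$

*Proof.* Each round costs at most $N/2$, which settles the case $\gamma\sqrt T\le1$. Otherwise, apply Corollary 2.6(i) with $\eta=1/(\gamma\sqrt T)$ and $\delta=1/T$, and play its output in all remaining rounds. □

### 3.1. Minimax Optimality

**Theorem 3.4.** *Let $0<2\gamma\le\varepsilon^*\le1/4$. Each of the following holds on some bipartite graph with a perfect matching, over a family of instances satisfying SST and STI.*

*(i) Let $1/N\le\eta\le1/96$. An algorithm that finds an $(\eta,\gamma)$-optimal matching with probability at least $3/4$ needs $\Omega(1/(\eta\gamma^2))$ rounds in the bye protocol, and $\Omega(1/(\eta^2\gamma^2))$ rounds in the perfect protocol.*

*(ii) Let $1\le\gamma\sqrt T\le N/60$. Every algorithm has worst-case expected regret $\Omega(N\sqrt T/\gamma)$.*

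*Proof.* **The instances.** Fix an integer $3\le d\le N/4$. A *gadget* consists of sets $A',A,B,B'$ of sizes $d-1,d,d,d-1$, with all edges between consecutive sets. Call the $d^2$ edges between $A$ and $B$ *bridges*. Take $m=\lfloor N/(4d)\rfloor\ge N/(8d)$ disjoint gadgets, and pair the other players by isolated edges.

In each gadget, independently choose a uniformly random bridge $ab$. Rank the players gadget by gadget, in the order $A',A,B,B'$, with $a$ last in $A$ and $b$ first in $B$. The gap is $\varepsilon^*$ inside $A'\cup A$, inside $B\cup B'$, and on $ab$. All other gaps equal $\varepsilon^*+2\gamma$.

SST holds because every pair nested within a pair of gap $\varepsilon^*$ also has gap $\varepsilon^*$. STI holds because $2\gamma\le\varepsilon^*$. Among the edges of $H$, the choice of $ab$ affects only the law of games on $ab$.

Each gadget has a balanced perfect matching. A matching $M$ using $c$ of its bridges has at most $2\min\{d-1,d-c\}+\mathbb 1\{ab\in M\}$ tolerable edges there. Its excess cost in the gadget is therefore at least
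$$2\max\{c-1,0\}+\mathbb 1\{ab\notin M\}.\tag{3}$$

**A testing bound.** Fix a gadget, and reveal the games of each round one at a time. Let $\mathbb P_e$ be the law when its hidden bridge is $e$. Let $\mathbb P_0$ be the law when all its bridges have gap $\varepsilon^*+2\gamma$.

Consider a stopping time by which at most $n$ games have been played on these bridges, $n_e$ of them on $e$. Let $\mathcal A_e$ be events determined by that time, at most two of which can hold together. Each game on $e$ contributes at most $(2\gamma)^2/(3/16)\le22\gamma^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_e)$. The inequalities of Pinsker and Jensen give
$$\frac1{d^2}\sum_e\mathbb P_e(\mathcal A_e)\le\frac2{d^2}+\frac1{d^2}\sum_e\sqrt{11\gamma^2\,\mathbb E_0n_e}\le\frac29+\sqrt{\frac{11\gamma^2n}{d^2}}.\tag{4}$$
This is at most $1/2$ when $n\le d^2/(196\gamma^2)$.

**Part (i).** Take $d=\lfloor1/(32\eta)\rfloor$, so that $\eta N\le m/4$. Let $\mathcal A_e$ be the event that $e$ is the only bridge of the gadget in the output. By (3), a successful output satisfies $\mathcal A_{ab}$ in at least $3m/4$ gadgets. So some gadget has $\mathbb P(\mathcal A_{ab})\ge9/16$, and (4) forces $n>d^2/(196\gamma^2)$.

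For $T$ rounds of the bye protocol we may take $n=dT$. A perfect matching uses exactly one bridge per gadget, so in the perfect protocol we may take $n=T$. Both bounds follow.

**Part (ii).** Take $d=\lceil14\gamma\sqrt T\rceil$. Stop at the gadget's $T$-th bridge game, or at the horizon if that comes first. Let $\mathcal A_e$ be the event $n_e\ge T/2$. By (4), $\mathcal A_{ab}$ fails with probability at least $1/2$.

When it fails, either more than $T/2$ games were played on other bridges, or $ab$ was absent from more than $T/2$ rounds. In both cases, (3) gives regret at least $T/2$ in this gadget. Hence $\mathbb ER_T\ge mT/4\ge N\sqrt T/(480\gamma)$. □

## 4. Conclusion and future work

Under SST, and for fixed $\eta$ and $\gamma$, near-optimal matchmaking takes polylogarithmically many rounds on every graph, even when nobody may sit out. Our logarithmic factors are large and have not been optimized. We leave open a polynomial-time construction of the partition in Lemma 3.1, the minimax regret in the perfect protocol, and graphs that change during learning.

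## References

Anonymous. Active ranking and matchmaking, with perfect matchings. ICML submission. (ARM)

Behnezhad, S., Derakhshan, M., and Hajiaghayi, M. Stochastic matching with few queries: $(1-\varepsilon)$ approximation. *STOC*, 2020.

Cunningham, W. H. and Marsh, A. B. A primal algorithm for optimum matching. *Mathematical Programming Study*, 8, 1978.

Daliri, M. and Mackey, L. Optimal generalized sorting. arXiv:2612.06291, 2026.

Even, G., Naor, J., Schieber, B., and Sudan, M. Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica*, 20, 1998.

Falahatgar, M., Hao, Y., Orlitsky, A., Pichapati, V., and Ravindrakumar, V. Maxing and ranking with few assumptions. *NeurIPS*, 2017.

Huang, Z., Kannan, S., and Khanna, S. Algorithms for the generalized sorting problem. *FOCS*, 2011.

Kleitman, D. J. and Winston, K. J. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41, 1982.

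Kuszmaul, W. and Narayanan, S. Stochastic and worst-case generalized sorting revisited. arXiv:2111.07222, 2021.

Kveton, B., Wen, Z., Ashkan, A., and Szepesvári, C. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*, 2015.

Lovász, L. Matching structure and the matching lattice. *Journal of Combinatorial Theory B*, 43, 1987.

## A. Omitted Proofs

We use two Chernoff bounds for a sum $\xi$ of independent Bernoulli variables. If $\mathbb E\xi\le a$, then $\mathbb P(\xi\ge2a)\le e^{-a/3}$. If $\mathbb E\xi\ge a$, then $\mathbb P(\xi\le a/2)\le e^{-a/8}$.

### A.1. Proof of Lemma 2.3

**Number of phases.** In a phase, let $w(j)$ count the edges $(i',j')\in S'$ with $(i',j)\in W$. The number of successful trials at a tested column $j$ is binomial with parameters $w(j)$ and $\theta$. With high probability, or surely if $\theta=1$,
$$j\text{ suspect}\ \Rightarrow\ w(j)>\frac n{8k},\qquad j\text{ not suspect}\ \Rightarrow\ w(j)\le\frac n{2k}.$$
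So Lemma 2.2 applies to $S''$ with $w=n/(2k)$, and $|S|$ at least halves. There are at most $\ell$ phases, which gives the bound on $|Z|$.

**Load.** With high probability, the first batch has maximum degree $\mathcal O(\ell\lambda)$, and every row has at most $64\ell$ edges in $S$.

Step 2 involves only uncrowded vertices. A column has at most $\lambda n/k$ potential trials. A row has at most $64\ell\cdot\lambda n/k$, since it is adjacent to at most $\lambda n/k$ columns met by $S$. Each trial is made with probability at most $24k\ell/n$. So, with high probability, a phase has load $\mathcal O(\ell^2\lambda)$.

**Describing the dropped edges.** Suppose that each of at most $N$ sets has probability greater than $\tau$ under some distribution. Then at most $\ell/\tau$ points suffice to meet them all. Indeed, for $\tau<1$, a sample of $\lceil\ln(2N)/\tau\rceil$ points works with positive probability, and for $\tau\ge1$ there are no such sets.

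Apply this fact to the row, or the column, of a uniformly random edge of $S$. In each phase:

- the crowded columns lie in the $D$-neighbourhood of at most $k\ell/\lambda$ rows;
- the crowded rows lie in the $D$-neighbourhood of at most $k\ell/\lambda$ columns;
- the suspect columns lie in the $W$-neighbourhood of at most $8k\ell$ rows.

These vertices appear only in the analysis.

**From the sample to all of $F$.** A *certificate* consists of at most $\ell$ sequences of at most $k$ landmarks each, a set $V_1$ of at most $2k\ell^2/\lambda$ vertices, and a set $V_2$ of at most $8k\ell^2$ rows. There are at most $(2N+1)^{11k\ell^2}\le e^{11k\ell^3}$ certificates.

A certificate determines $Z=\bigcup Z(\mathbf j)$ and $X=\Gamma_D(V_1)\cup\Gamma_W(V_2)$. The degree bounds give $|X|\le258k\ell^3/q$. Its *residue* is the set of edges of $F\setminus Z$ that avoid $X$. For a fixed certificate, the residue does not depend on the sample.

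The first batch misses a given set of more than $12k\ell^3/q$ edges with probability at most $e^{-12k\ell^3}$. With high probability, it therefore meets every residue of that size.

Every sampled edge of $F$ eventually enters $Z$, has a crowded endpoint, or has a suspect column. So the run has a certificate whose residue contains no sampled edge, and hence at most $12k\ell^3/q$ edges. The set $X$, together with one endpoint of each residual edge, covers $F\setminus Z$. □

### A.2. Proof of Lemma 2.4

Put $q=\lambda/d$ and $k=\lceil64\ell N/d\rceil$, so that $k/q\le65\ell N/\lambda$. Start with $U=A\cup B$. While $U\neq\emptyset$, perform the following three steps on the graph $D[U]$, with fresh randomness.

**Fitting.** A total order on $U$ defines labels by setting $\sigma(i,j)=+1$ exactly when row $i$ precedes column $j$. Query each edge with probability $q$, and find an order such that $\sigma g\ge-1$ on every sampled edge.

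Such an order exists. List the columns increasingly, and insert each row just before the first column where $f$ is positive, or at the end if there is none. This gives $\sigma f\ge0$ everywhere. The requirements are precedence constraints, so a topological sort finds a suitable order.

For the order found, let
$$W=\{e\in D[U]:\sigma(e)g(e)<-1\},\qquad F=\{e\in D[U]:\sigma(e)g(e)<-3\}.$$
There are at most $e^{\ell|U|}$ orders, and the sample misses $W$. By a union bound, $|W|\le2\ell|U|/q$ with high probability.

**Finding heavy vertices.** Take a second sample at rate $q$. Call a vertex *heavy* if it meets at least $16\ell$ sampled edges of $W$, and *light* otherwise. With high probability, light vertices have $W$-degree at most $32\ell/q$, and heavy ones have $W$-degree above $8\ell/q$. In particular, at most $|U|/2$ vertices are heavy.

**Trapping.** Consider the edges with a light row and, separately, those with a heavy row and a light column. Split each class by the value of $\sigma$. Run TRAP on each of these four graphs, exchanging rows and columns in the second class.

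To check (1), note that $\sigma$ equals a constant $\sigma_0$ on each graph. Order the columns so that $\sigma_0f$ is nonincreasing. If $(i,j)\in F$ and $j'\succeq j$, then $\sigma_0f(i,j')\le\sigma_0f(i,j)<-2$. So $(i,j')\in W$ whenever it is an edge of that graph.

In each of the four graphs, give the label $\sigma$ to the edges outside the returned set $Z$, and leave $Z$ unlabelled. A wrongly labelled edge has $\sigma g<-3$, so it lies in $F\setminus Z$. Finally, replace $U$ by the set of heavy vertices.

**Totals.** There are at most $\ell$ iterations, so Lemma 2.3 gives the stated load and cover size. The sizes of the successive sets $U$ sum to at most $4N$. The number of unlabelled edges is therefore at most
$$\sum_U\frac{4\ell\,|U|\min\{|A|,|B|\}}k\le\frac d4\min\{|A|,|B|\}.\qquad\square$$

### A.3. Proof of Lemma 3.1

Put $L=\log_2(2N)$ and $s=\lceil2L/\eta\rceil$. For a set $S$ of players, let $\partial S$ be the set of edges leaving it. If $|S|$ is odd and $M$ is a perfect matching, put $x_M(S)=|M\cap\partial S|-1\ge0$.

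**Duality.** We use the theorem of Cunningham & Marsh (1978). For integer edge weights $w$, the maximum weight of a matching equals the minimum of $\sum_vy_v+\sum_Sz_S(|S|-1)/2$. The minimum is over nonnegative *integers* $y_v$ and $z_S$, with $|S|$ odd, such that $y_u+y_v+\sum_{S\ni u,v}z_S\ge w_{uv}$ on every edge.

Given $Q\subseteq E$, take $w=N+\mathbb 1_Q$. The maximum weight is $N^2/2+\omega(Q)$. For an optimal dual solution, let $\mathcal S$ contain $z_S$ copies of each set $S$, and put
$$\rho_{uv}=y_u+y_v+\sum_{S\ni u,v}z_S-N.$$
Then $\rho$ takes nonnegative integer values on $E$, and $\rho\ge1$ on $Q$. Setting $y'_v=y_v-N/2+\frac12\sum_{S\ni v}z_S$, we have
$$\rho_{uv}=y'_u+y'_v-\tfrac12\,\#\{S\in\mathcal S:uv\in\partial S\}.\tag{5}$$
A perfect matching $M$ has $(|S|-1-x_M(S))/2$ edges inside $S$. Summing the definition of $\rho$ over $M$ gives
$$\sum_{e\in M}\rho_e+\frac12\sum_{S\in\mathcal S}x_M(S)=\omega(Q).\tag{6}$$

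**The construction.** Start with $G=E$ and $J=E_0=\emptyset$. We maintain a multiset $\mathcal O$ of odd sets, initially empty. We also maintain disjoint *clusters* of players, initially the single cluster $[N]$. Every edge of $G$ will lie inside a cluster.

To *discard* an edge is to move it from $G$ to $E_0$. To *retire* a player is to remove it from its cluster and move its edges from $G$ to $J$. The *pocket* of $S\in\mathcal O$ in a cluster $V$ is the smaller of $V\cap S$ and $V\setminus S$, with ties broken arbitrarily.

To *tidy* is to apply the following rules until neither applies.

- **(T1)** If a cluster has fewer than $4s$ players, retire them all.
- **(T2)** If the pockets of some $S\in\mathcal O$ contain at least $s$ players in total, split off each nonempty one as a new cluster. Discard $G\cap\partial S$ and remove $S$ from $\mathcal O$.

In a tidy state, clusters have at least $4s$ players and pockets have fewer than $s$. Two sets *cross* if all four regions of their Venn diagram in $[N]$ are nonempty.

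Tidy once. Then, while $G$ contains a matching $Q$ with $\omega(Q)<|Q|/K$, perform the following iteration.

1. Compute $\rho$ and $\mathcal S$ for $Q$. Add $\mathcal S$ to $\mathcal O$, and tidy.
2. While two sets of $\mathcal O$ cross, uncross them as described below, and tidy.
3. Move to $J$ every edge of $G$ that lies inside a pocket. Discard every remaining edge of $G$ with $\rho\ge1$.

To *uncross* $S$ and $S'$, first complement $S'$ if necessary so that $|S\cap S'|$ is odd. This changes neither its parity, its cut nor its pockets. Replace $S,S'$ by the odd sets $S\cap S'$ and $S\cup S'$. Discard the edges of $G$ between $S\setminus S'$ and $S'\setminus S$.

Then consider each cluster $V$, with old pockets $P$ and $P'$. The set $V\setminus(P\cup P')$ lies in a single region of the Venn diagram.

- If that region is $S\cap S'$ or $[N]\setminus(S\cup S')$, then $P\cup P'$ is one side in $V$ of a new set. Do nothing more.
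- Otherwise, $P\setminus P'$ and $P'\setminus P$ are sides in $V$ of the new sets. The players of $P\cap P'$ have just lost all their edges to $V\setminus(P\cup P')$, so each has fewer than $2s$ edges in $G$. Retire them.

Step 2 terminates because each uncrossing strictly decreases $\sum_{S\in\mathcal O}|S|(N-|S|)$. Each iteration removes the nonempty set $Q$ from $G$. So the construction terminates, and (a) then holds.

**Persistence.** *If $u,v$ share a pocket in a tidy state, and share a cluster in the next tidy state, then they still share a pocket.*

Indeed, between the two states we either add sets or uncross once, and then tidy. Just before tidying, $u$ and $v$ lie in their cluster on one side of some $S\in\mathcal O$, and that side has fewer than $2s$ players. Their cluster only shrinks and ends with at least $4s$ players, so this side remains a pocket. Rule (T2) is not applied to $S$, since that would leave them in a cluster of size below $2s$.

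At the end of an iteration no two sets cross, so any two pockets are nested or disjoint. Call the maximal nonempty pockets *groups*, and let every other player, retired or not, form a group alone. The groups partition $[N]$, have size below $s$, and contain no edge of $G$.

Say that a player is *demoted* when it is retired or lies in a pocket split off by (T2). In the latter case its cluster at least halves. There are thus at most $NL$ demotions, and at most $NL/s$ applications of (T2). By persistence, two players in a common group stay in a common group until one of them is demoted.

**Proof of (b).** Retirements add at most $4sN$ edges to $J$. The edges added in Step 3 join players of a common group. At most $sN$ such pairs remain together to the end, and each demotion accounts for fewer than $s$ others. Hence $|J|\le sN(5+L)\le18NL^2/\eta\le KN$.

**The total size of the matchings $Q$.** Fix an iteration. In the tidy state after Step 1, define
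$$\pi_v=y'_v-\tfrac12\,\#\{\text{sets of }\mathcal S\text{ still in }\mathcal O\text{ that have }v\text{ in a pocket}\}.$$
Suppose that the endpoints of an edge $uv$ finish the iteration in one cluster but in different groups. No set removed during Step 1 separates them. By persistence, they shared no pocket after Step 1. So (5) gives
$$\rho_{uv}=\pi_u+\pi_v.\tag{7}$$
In particular, every edge left in $G$ has $\pi_u+\pi_v=0$.

We sort the edges of $Q$ into three types, and count each type over all iterations.

*Type 1: an endpoint is demoted during the iteration.* Since $Q$ is a matching, there are at most $NL$ such edges in total.

*Type 2: neither endpoint is demoted, and they finish in one group.* Consider $\Phi=\sum_v\log_2|\text{group of }v|$, which lies in $[0,NL]$. First turn each demoted player into a singleton. This lowers $\Phi$ by at most $\log_2N+\log_2e\le2L$ per player. The resulting partition refines the new partition into groups. Passing to the latter at least doubles the part containing one endpoint of each Type 2 edge, and these endpoints are distinct. So there are at most $NL+2NL^2$ such edges in total.

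*Type 3: all other edges.* By (7), these have $\pi_u+\pi_v\ge1$. Give each player two copies $v^+$ and $v^-$. Label them with the sequences of values $\pi_v$ and $-\pi_v$, respectively, from the iterations so far. Partition the $2N$ copies by label. While $uv\in G$, the copies $u^+$ and $v^-$ share a class. If $uv$ is of Type 3, they become separated, so the class of one of them at least halves. This happens at most $L$ times per copy, giving at most $2NL$ such edges in total.

Altogether, $\sum|Q|\le6NL^2$.

**Proof of (c).** Fix a perfect matching $M$, and consider
$$\Psi=|M\cap E_0|+\sum_{S\in\mathcal O}x_M(S),$$
which is initially zero. By (6), adding $\mathcal S$ in Step 1 and discarding edges in Step 3 together raise $\Psi$ by at most $2\omega(Q)$. Rule (T2) raises it by at most one. Uncrossing does not raise it, because
$$x_M(S)+x_M(S')=x_M(S\cap S')+x_M(S\cup S')+2\mu,$$
where $\mu$ counts the edges of $M$ between $S\setminus S'$ and $S'\setminus S$. Therefore
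$$|M\cap E_0|\le\frac2K\sum|Q|+\frac{NL}s\le\frac{12NL^2}K+\frac{NL}s\le\eta N.\qquad\square$$
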